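# Minimizing the Atoms of Quantified Cuts in Logic with Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic cut-introduction first fixes the instances of a universal lemma and then looks for a simple formula that fits them. A canonical formula always does. We ask how far its number of atoms can be reduced. In logic with equality it is undecidable whether one atom suffices, even for equational end-sequents and a lemma with one variable and two instances. Moreover, for every terminating algorithm and every $n\ge 2$ there is an equational input, with $4n$ instances of the lemma, on which the canonical formula has $n$ non-ground atoms and a single equation is a solution, yet the algorithm returns no solution with fewer than $n$ atoms. If the lemma may not contain equations, the existence of a solution with at most $m$ atoms is decidable.

## 1 Introduction

A lemma makes a proof shorter by allowing one argument to be used several times. It makes the proof more intelligible if it also condenses many facts into few. In equational reasoning the typical lemma is a single identity. An algorithm that inserts lemmas into a machine-generated proof therefore has two tasks: to detect the repeated argument, and to say concisely what it proves.

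The method of *algorithmic cut-introduction* [8, 7] separates these tasks. It compresses the terms of a cut-free proof into a decomposition, which prescribes all quantifier instances of a proof with cut. The missing cut formula is then the unknown of a second-order problem. This problem always has a canonical solution, which merely lists the instantiated axioms and the negated goal, and which is simplified afterwards. Hetzl, Leitsch, Reis, Tapolczai and Weller [6] extended the method to logic with equality, where they simplify by forgetful resolution and paramodulation. They point out that other generators of consequences could be used, and they leave the search for good ones open. Further simplification techniques are developed in [3]. For $\Pi_2$-cuts a solution need not exist [9].

The closest hardness results come from two other areas. Selecting a smallest unsatisfiable subset of given ground equations and disequations is NP-hard [4]. Problems in which a formula is given and its instances are unknown tend to be undecidable in the presence of equality. Examples are simultaneous rigid $E$-unification [2] and the Herbrand skeleton problem [5]. From that literature we borrow the representation of automata by ground equations and Plaisted's *shifted pairing* [11, 5, 10], which checks a computation by comparing a list with a shifted copy of itself. In cut-introduction, however, the instances are given, the formula is unknown, and a solution is guaranteed to exist.

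In this paper we ask how many atoms a universal lemma with prescribed instances needs, and how close an algorithm can come to this number. For equational end-sequents we show that the worst-case approximation ratio of the canonical solution, with its ground part deleted, cannot be improved by any terminating algorithm. The lower bound holds against all Boolean combinations of equations. Our measure counts atoms and ignores the size of their terms. A solution with the fewest *symbols* can be found by exhaustive search.

## 2 Herbrand Sequents and Solutions

We work in predicate logic with equality and recall the notions of [6]. A *$\Sigma_1$-sequent* $S$ has universal prenex formulas on the left and existential prenex formulas on the right. A *Herbrand structure* $H=(H_1,\dots,H_n)$ assigns a finite set of ground term tuples to each quantified formula, such that the sequent of the corresponding instances is valid. Quantifier-free formulas are kept unchanged.

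A *decomposition* $(U_1,\dots,U_n)\circ W$ of $H$ consists of finite sets $U_j$ of term tuples in variables $\bar\alpha$ and a finite set $W$ of ground tuples, with
$$H_j=\{\bar u[\bar\alpha\backslash\bar w]\mid \bar u\in U_j,\ \bar w\in W\}.$$
Its size is $|U|+|W|$, where $|U|=\sum_j|U_j|$.

**Definition 1.** Let $\Gamma\to\Delta$ result from $S$ by instantiating with the $U_j$. The *schematic extended Herbrand sequent* is
$$S^\sim:\quad X\bar\alpha\supset\bigwedge_{\bar w\in W}X\bar w,\ \Gamma\to\Delta .$$
Its *canonical formula* is $C=\bigwedge\Gamma\wedge\neg\bigvee\Delta$. A quantifier-free formula $A(\bar\alpha)$ is a *solution* if substituting it for $X$ makes $S^\sim$ valid.

Reading $\bar\alpha$ as constants, $A$ is a solution exactly if

- **(S1)** $C\models A(\bar\alpha)$, and
- **(S2)** $C\wedge\bigwedge_{\bar w\in W}A(\bar w)$ is unsatisfiable.

The formula $C$ is a solution, and every solution gives rise to a proof of $S$ with a universal cut [6].

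**Definition 2.** $\mu(S^\sim)$ is the least number of distinct atoms in a solution of $S^\sim$.

We regard $\top$ and $\bot$ as connectives. It suffices to consider the signature of $S^\sim$, since any further predicate can be replaced by $\bot$ and any further function by a constant function.

Call $S$ *equational* if the matrix of each of its formulas is an equation. Then $C$ is a conjunction of literals. Deleting the ground ones preserves (S1) and (S2) and leaves the *pruned canonical solution*, which has at most $|U|$ atoms.

**Example 1** (adapted from [6]). For $\forall x.\,fx=s^2x\to f^4a=s^8a$ take the decomposition $\{\alpha,f\alpha\}\circ\{a,f^2a\}$. The pruned canonical solution is $f\alpha=s^2\alpha\wedge f^2\alpha=s^2f\alpha$. The single equation $f^2\alpha=s^4\alpha$ is also a solution, and it does not occur in $C$.

The following theorem is proved in Sections 3 and 4.

**Theorem 1.** *From a Turing machine $M$ and integers $n\ge2$, $N\ge1$ one can compute a set $W$ of $2N$ constants and a sequent*
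$$S:\quad G,\ \forall x.\,g_1x=h_1x,\ \dots,\ \forall x.\,g_nx=h_nx\ \to\ p=p',$$
*where $G\cup\{p=p'\}$ is a finite set of ground equations, with the following properties. Here $S^\sim$ is formed with $D=(\{\alpha\},\dots,\{\alpha\})\circ W$.*

1. *$H=(W,\dots,W)$ is a Herbrand structure of $S$ and is contained componentwise in every other one.*
2. *$D$ has minimal size among the decompositions of $H$ with one variable. If $N\le n$, it has minimal size among all decompositions of $H$.*
3. *If $M$ halts on the blank tape, then a single equation solves $S^\sim$, and $\mu(S^\sim)=1$.*
4. *Otherwise $\mu(S^\sim)\ge2$ and $\min(n,N/2)\le\mu(S^\sim)\le n$.*

For $N=2n$ the optimum is thus either $1$ or $n$. In the second case the pruned canonical solution $\bigwedge_j g_j\alpha=h_j\alpha$ is already optimal.

## 3 Encoding a Computation

### 3.1 Rows

We may assume that $M$ is deterministic and has a one-way infinite tape. Before halting it erases the tape, returns to the first cell and enters a final state. This state has no instructions and differs from the initial state.

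Write a configuration as an infinite word consisting of *left letters*, one *head letter* carrying the state, and *right letters*. These three alphabets are disjoint, and almost all letters are the blank right letter $\square$. Let $v_{\rm in}$ and $v_{\rm fin}$ be the initial and final configurations.

A step of $M$ replaces a factor of length two by another. We call such a pair of factors a *move*. One of its factors has the form head–right and the other has the form left–head. The alphabet $\Lambda$ consists of all the letters above and two *markers* $\rho_1,\rho_2$ for each move $\rho$. *Compatibility* is the least reflexive and symmetric relation on $\Lambda$ that relates $\rho_i$ to the $i$-th letter of each factor of $\rho$.

**Definition 3.** A *row* is an infinite word over $\Lambda$ that is eventually $\square$. A finite word stands for the row obtained by appending blanks. A row is *valid* if it is a configuration, or if it consists of left letters, a factor $\rho_1\rho_2$, and right letters. Two rows are *adjacent* if they are compatible at every position. A valid row is *good* if a path of adjacent valid rows connects it to $v_{\rm in}$, and *bad* otherwise.

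**Lemma 1.** *$v_{\rm fin}$ is good iff $M$ halts.*

*Proof.* Adjacent configurations are equal. Let a valid row $v$ contain $\rho_1\rho_2$, and let $v'$ be valid and adjacent to $v$. If $v'$ has a marker at one of these two positions, then validity forces it to have both, and $v'=v$.

Otherwise each of the two letters of $v'$ comes from a factor of $\rho$. No valid row contains a factor head–head or left–right, so together they form one of the two factors of $\rho$. Thus $v'$ is a configuration, and it agrees with $v$ elsewhere.

The rows with markers therefore just subdivide the edges of the undirected configuration graph. It remains to use Post's argument [12]. Since $M$ is deterministic and $v_{\rm fin}$ has no successor, the property of eventually reaching $v_{\rm fin}$ is preserved along each step in both directions. ∎

Fix a complete deterministic finite automaton for the valid rows that reads finite words from right to left. Let $Q$ be its set of states, $q^0$ its initial state and $\delta:\Lambda\times Q\to Q$ its transition function. We choose it with $\delta(\square,q^0)=q^0$, so the state reached depends only on the row.

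### 3.2 The end-sequent

Let $W=\{a_1,b_1,\dots,a_N,b_N\}$. The constants $a_t$ and $b_t$ have *stage* $t$. Put $\lambda=2^N$ and call the elements of $Z=\mathbb Z/\lambda\mathbb Z$ *labels*. Define the *offsets*
$$o(a_t)=0,\qquad o(b_t)=2^{t-1}.$$
A *column* is a map $\kappa:W\to\Lambda$ whose values $\kappa[w]$ are pairwise compatible.

We give the symbols sorts for bookkeeping. The logic remains unsorted, and solutions need not respect the sorts. Below, $1\le j\le n$, $1\le t\le N$, $w\in W$, $z\in Z$, $c\in\Lambda$ and $q\in Q$.

| symbol | arguments | result |
|---|---|---|
| $w$ | none | inst |
| $g_j,\ h_j$ | inst | switch$_j$ |
| $c$ | none | cell |
| each column $\kappa$ | inst | cell |
| $\mathrm{end}_{j,z}$ | switch$_j$ | row$_j$ |
| $q_{j,w}$ | none | row$_j$ |
| $\cdot_j$ | cell, row$_j$ | row$_j$ |
| $e$ | switch$_1$, …, switch$_n$ | list |
| $f$ | row$_1$, …, row$_n$, list | list |
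| $\pi_t$ | list | top |

The sorts switch$_j$ and row$_j$ have *colour* $j$. We omit the index of $\cdot_j$, associate it to the right, and write $\bar gx=(g_1x,\dots,g_nx)$ and $\bar hx=(h_1x,\dots,h_nx)$.

For a finite sequence $u$ of cell terms and a list term $L$, put
$$\langle u,z,\bar y\rangle L=f\big(u\cdot\mathrm{end}_{1,z}(y_1),\dots,u\cdot\mathrm{end}_{n,z}(y_n),\,L\big).$$
For $v\in\{v_{\rm in},v_{\rm fin}\}$, written as a one-letter word, put
$$B_t(v,L)=\langle v,0,\bar ga_t\rangle\langle v,1,\bar ga_t\rangle\cdots\langle v,o(b_t)-1,\bar ga_t\rangle L.$$
Finally, let
$$p_t=\pi_t(e(\bar ha_t)),\qquad p'_t=\pi_t(B_t(v_{\rm in},e(\bar hb_t))).$$

The goal $p=p'$ of $S$ is $p_1=p'_N$. The set $G$ consists of the following equations.

- **(G1)** $\kappa(w)=\kappa[w]$.
- **(G2)** $\square\cdot\mathrm{end}_{j,z}(g_ja_t)=\mathrm{end}_{j,z}(g_ja_t)$.
- **(G3)** $\mathrm{end}_{j,z}(g_jb_t)=\mathrm{end}_{j,z+o(b_t)}(g_ja_t)$.
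- **(G4)** $\mathrm{end}_{j,z}(h_jw)=q^0_{j,w}$ and $c\cdot q_{j,w}=\delta(c,q)_{j,w}$.
- **(G5)** $f(q_{1,w},\dots,q_{n,w},e(\bar hw))=e(\bar hw)$ for accepting $q$.
- **(G6)** $e(\bar ga_t)=B_t(v_{\rm fin},e(\bar gb_t))$.
- **(G7)** $p'_t=p_{t+1}$ for $t<N$.

Changing $g_j$ to $h_j$ at the end of a row starts the automaton on that row. Hence, for every valid word $u$, (G4) and (G5) give
$$\langle u,z,\bar hw\rangle e(\bar hw)=e(\bar hw).\tag{1}$$
By (G7), the goal follows once we have, for every $t$,
$$e(\bar ha_t)=B_t(v_{\rm in},e(\bar hb_t)).\tag{2}$$

**Lemma 2.** *$H$ is a Herbrand structure, and part 2 of Theorem 1 holds.*

*Proof.* Assume $G$ and all equations $g_jw=h_jw$. For $v\in\{v_{\rm in},v_{\rm fin}\}$, (G3) and (1) give
$$\langle v,z,\bar ga_t\rangle e(\bar hb_t)=\langle v,z-o(b_t),\bar hb_t\rangle e(\bar hb_t)=e(\bar hb_t).$$
So $B_t(v,e(\bar hb_t))=e(\bar hb_t)$ for both $v$. By (G6), $e(\bar ha_t)=B_t(v_{\rm fin},e(\bar hb_t))$, and (2) follows.

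The size of $D$ is $n+2N$. Let $(U_1,\dots,U_n)\circ W'$ be any decomposition of $H$. Each $U_j$ is a nonempty set of variables and constants. With one variable we have $|U_1|-1+|W'|\ge2N$, so the size is at least $n+2N$.

In general, let $d=\min_j|U_j|$. Then $d\,|W'|\ge2N$, so the size is at least
$$nd+2N/d=n+2N+(d-1)(n-2N/d).$$
The last summand is nonnegative if $N\le n$. ∎

### 3.3 A single equation

**Lemma 3.** *If $M$ halts, then $S^\sim$ is solved by one equation.*

*Proof.* By Lemma 1 there is a path of $d+1$ adjacent valid rows from $v_{\rm in}$ to $v_{\rm fin}$. Repeat each of its rows $\lambda$ times. This gives a sequence $v_0,\dots,v_{\ell+\lambda-1}$, where $\ell=d\lambda$. Choose a width $r$ such that all these rows are blank from position $r$ on.

For $i<\ell$ and $x<r$, put $\kappa_{i,x}[w]=v_{i+o(w)}(x)$. This is a column because all offsets lie between $0$ and $\lambda-1$. Let $u_i(\alpha)$ be the sequence $\kappa_{i,0}(\alpha),\dots,\kappa_{i,r-1}(\alpha)$, and define
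$$s(\alpha,\bar y)=\langle u_0(\alpha),0,\bar y\rangle\cdots\langle u_{\ell-1}(\alpha),\ell-1,\bar y\rangle e(\bar y).$$
We claim that $s(\alpha,\bar g\alpha)=s(\alpha,\bar h\alpha)$ is a solution. Condition (S1) is immediate.

For (S2) we reason modulo $G$. By (G1) and (1), $s(w,\bar hw)=e(\bar hw)$ for all $w$. Fix $t$, put $o=o(b_t)$, and abbreviate $\langle v_i,i,\bar ga_t\rangle$ by $[i]$. By (G2), trailing blanks do not matter here.

Since $\ell\equiv0\pmod\lambda$ and $v_i=v_{\rm fin}$ for $i\ge\ell$, (G1) and (G6) give
$$s(a_t,\bar ga_t)=[0][1]\cdots[\ell+o-1]\,e(\bar gb_t).$$
From (G1) and (G3) we obtain
$$s(b_t,\bar gb_t)=[o][o+1]\cdots[\ell+o-1]\,e(\bar gb_t).$$
The first $o$ rows equal $v_{\rm in}$, so $s(a_t,\bar ga_t)=B_t(v_{\rm in},s(b_t,\bar gb_t))$. The instances of the proposed equation at $a_t$ and $b_t$ turn this into (2). ∎

## 4 Excluding Small Solutions

### 4.1 Stable terms

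A solution may contain negations, disjunctions, and atoms that do not follow from $C$. We first remove the Boolean structure from the problem.

**Definition 4.** A *countermodel* is a many-sorted model of $G$ and $p\ne p'$ in which the carrier of inst is $W$ and each $w$ denotes itself.

Give $\alpha$ the sort inst. An atom is *well-sorted* if its sides are well-sorted terms of the same sort. The *sides* of a formula are the sides of its well-sorted atoms.

A *$w$-variant* of a well-sorted term is obtained by replacing each occurrence of $g_j\alpha$ or $h_j\alpha$, independently, by $g_jw$ or $h_jw$, and all remaining occurrences of $\alpha$ by $w$. The term is *stable at $w$* in a countermodel if all its $w$-variants have the same value.

From a countermodel $\mathcal M$ we build an unsorted structure $\mathcal M^+$, a version of its power algebra. The elements of sort inst are the $w\in W$ and a copy $\tilde w$ of each. The elements of any other sort are the nonempty subsets of its carrier in $\mathcal M$. The domain is the disjoint union of these sorts and one further element $\mathrm{err}$.

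Each $w$ denotes itself, and each other constant denotes the singleton of its value in $\mathcal M$. We put
$$\kappa(w)=\kappa(\tilde w)=\{\kappa^{\mathcal M}(w)\},\qquad g_j(w)=\{g_j^{\mathcal M}(w)\},\qquad h_j(w)=\{h_j^{\mathcal M}(w)\},$$
$$g_j(\tilde w)=h_j(\tilde w)=\{g_j^{\mathcal M}(w),\,h_j^{\mathcal M}(w)\}.$$
The remaining function symbols act elementwise on sets. Every application to an argument of the wrong sort, including $\mathrm{err}$, returns $\mathrm{err}$. Induction on terms shows two facts.

- **(a)** A well-sorted ground term not of sort inst denotes the singleton of its value in $\mathcal M$. Hence $C$ holds at $\alpha=\tilde w$. It also holds at $\alpha=w$ if $\mathcal M\models\bar gw=\bar hw$.
- **(b)** A well-sorted term not of sort inst denotes, at $\alpha=\tilde w$, the set of values of its $w$-variants. At $\alpha=w$ it denotes a singleton contained in this set.

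**Lemma 4.** *Let $A(\alpha)$ be quantifier-free and let $\mathcal M$ be a countermodel. Suppose that each $w\in W$ satisfies one of the following conditions:*

1. *$\mathcal M\models\bar gw=\bar hw$;*
2. *$w$ is not a side of $A$, and all sides of $A$ are stable at $w$.*

*Then $A$ is not a solution.*

*Proof.* Assume (S1). We show that $\mathcal M^+\models A(w)$ for each $w$. In the first case this follows from (a).

In the second case $A$ holds at $\tilde w$ by (a), so it suffices to see that each atom has the same truth value at $w$ and at $\tilde w$. For an atom of sort inst this holds because neither side is the constant $w$. For the other well-sorted atoms it follows from (b) and stability. An atom that is not well-sorted is true, at either element, exactly if both its terms are ill-sorted.

Thus $\mathcal M^+$, with $\alpha$ interpreted by any $\tilde w$, refutes (S2). ∎

### 4.2 Countermodels

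We need two families of countermodels. Both depend on a colour $k$ and a stage $t$. All sorts of colours $j\ne k$ are singletons. The function $\pi_{t'}$ is constantly $1$ for $t'<t$ and constantly $0$ for $t'>t$. Consequently, (G7) and $p\ne p'$ hold as soon as
$$p_t=1\quad\text{and}\quad p'_t=0.\tag{3}$$

**The models $\mathcal B(k,w,\odot)$.** Let $w$ have stage $t$. The operation $\odot$ is $\max$, or it may be $\min$ if $w=a_t$. The sort cell is a singleton, and switch$_k$, row$_k$, list and top are $\{0,1\}$.

- $g_k$ is constantly $0$.
- $h_k(w')$ and $q_{k,w'}$ equal $1$ iff $w'=w$.
- $\mathrm{end}_{k,z}$, $\cdot_k$ and $e$ return their argument of colour $k$.
- $f$ applies $\odot$ to its $k$-th and last arguments.
- $\pi_t(y)=y$ if $w=a_t$, and $\pi_t(y)=1-y$ if $w=b_t$.

Outside the singleton sorts, both sides of (G2), (G3) and (G6) are $0$. Both sides of (G4) and (G5), taken at $w'$, equal $h_k(w')$. Condition (3) holds in each permitted case. So $\mathcal B(k,w,\odot)$ is a countermodel, and among the equations $g_jw'=h_jw'$ it violates only $g_kw=h_kw$.

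**Lemma 5.** *Every Herbrand structure of $S$ contains $H$. Moreover, $\mu(S^\sim)\ge1$.*

*Proof.* In $\mathcal B(k,w,\max)^+$ the equation $g_jx=h_jx$ fails only for $j=k$ and $x=w$. The only ground term denoting $w$ is $w$ itself. So every Herbrand structure contains $w$ in its $k$-th component. The second claim is Lemma 4 for formulas without atoms. ∎

For the rest of this section, assume that $M$ does not halt, so that $v_{\rm fin}$ is bad.

**The models $\mathcal M(k,t,P)$.** Let $P\subseteq Z$ have the characteristic function $\chi$. Put $\beta(a_t)=1$ and $\beta(b_t)=0$. The carriers are as follows.

| sort | carrier |
|---|---|
| cell | $\Lambda$ |
| switch$_k$ | $(\{g,h\}\times\{a_t,b_t\})\sqcup\{*\}$ |
| row$_k$ | $(\text{rows}\times Z)\sqcup(Q\times\{0,1\})\sqcup\{*\}$ |
| list, top | $\{0,1,*\}$ |

Letters and columns denote themselves, and $\pi_t$ is the identity. For $w$ of a stage other than $t$, the values of $g_k(w)$, $h_k(w)$ and $q_{k,w}$ are $*$. The operations $\mathrm{end}_{k,z}$, $\cdot_k$, $e$ and $f$ return $*$ whenever an argument is $*$.

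For $w\in\{a_t,b_t\}$, put
$$g_k(w)=(g,w),\qquad h_k(w)=(h,w),\qquad q_{k,w}=(q,\beta(w)),$$
$$\mathrm{end}_{k,z}(g,w)=(\square\square\cdots,\ z+o(w)),\qquad \mathrm{end}_{k,z}(h,w)=(q^0,\beta(w)).$$
Further, $c\cdot(v,z)=(cv,z)$ and $c\cdot(q,i)=(\delta(c,q),i)$.

The value of $e$ depends on its $k$-th argument. It is $\beta(w)$ on $(h,w)$, it is $0$ on $(g,b_t)$, and it is $\chi(0)$ on $(g,a_t)$. If the last argument of $f$ is $y\ne*$, the value of $f$ is given by its $k$-th argument:

| $k$-th argument | value of $f$ |
|---|---|
| $(v,z)$ with $v$ good | $y$ |
| $(v,z)$ with $v$ bad | $\chi(z)$ |
| $(q,i)$ with $q$ accepting | $i$ |
| anything else | $*$ |

This is a countermodel. Equation (G1) is immediate. At stages other than $t$, both sides of (G2)–(G6) are $*$ or lie in a singleton sort. At stage $t$, (G2)–(G5) hold by definition. The right side of (G6) is a list of bad rows whose first label is $0$, so both sides equal $\chi(0)$. Finally, $v_{\rm in}$ is good, so $p_t=\beta(a_t)$ and $p'_t=\beta(b_t)$, which is (3).

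### 4.3 The first bad row

Fix a colour $k$. A well-sorted list term $s$ consists of $\ell\ge0$ nested applications of $f$ around a term with head $e$. Let $r_0,\dots,r_{\ell-1}$ be the $k$-th arguments of these applications, from the outside in.

Each $r_i$ is a sequence of cell terms followed by a state constant or a term $\mathrm{end}_{k,z_i}(y_i)$. These final terms, together with the $k$-th argument of $e$, are the *leaves* of $s$. We call $s$ *generic* if every leaf contains $\alpha$. A ground leaf mentions exactly one $w\in W$, as an argument or as an index, and thus has a stage.

Let $s$ be generic. For $w\in W$, substitute $w$ for $\alpha$ in the cell terms of $r_i$ and evaluate them by (G1). This yields a row $v_i(w)$. By the definition of columns, $v_i(w)$ and $v_i(w')$ are adjacent for all $w,w'$.

Call $w$ *admissible* for $s$ if all rows $v_i(w)$ are valid. Adjacent valid rows are both good or both bad. Hence the set of indices $i$ with $v_i(w)$ bad is the same for all admissible $w$. Define $z(s)=z_i$ for the least such index. If there is no such index, or no admissible $w$, put $z(s)=0$. The label $z(s)$ does not depend on a stage.

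**Lemma 6.** *Let $s$ be generic, with $z(s)\in P$ and $z(s)+o(b_t)\notin P$. Then $s$ is stable at $a_t$ and $b_t$ in $\mathcal M(k,t,P)$.*

*Proof.* Let $w\in\{a_t,b_t\}$. The hypotheses say that $\chi(z(s)+o(w))=\beta(w)$. In a $w$-variant, the term $r_i$ evaluates either to $(v_i(w),z_i+o(w))$ or to $(q,\beta(w))$, where $q$ is the state reached on $v_i(w)$.

If $w$ is not admissible, some $v_i(w)$ is invalid. Both alternatives then make the corresponding application of $f$ return $*$, so all variants have the value $*$.

If $w$ is admissible, the value $*$ does not arise. We show that every variant has the value $\beta(w)$. Consider the least $i$ for which the second alternative occurs or $v_i(w)$ is bad. All earlier applications of $f$ return their last argument. If the second alternative occurs at $i$, the value is $\beta(w)$. Otherwise $v_i(w)$ is the first bad row, and the value is $\chi(z(s)+o(w))=\beta(w)$.

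If there is no such $i$, then all rows are good, so $z(s)=0$ and $\chi(0)=1$. The value is then that of the term with head $e$, which is again $\beta(w)$. ∎

### 4.4 The lower bound

**Lemma 7.** *A formula $A$ with $m$ distinct atoms, where $m<n$ and $2m<N$, is not a solution.*

*Proof.* A well-sorted atom has at most one colour. Choose a colour $k$ that no well-sorted atom of $A$ has. We go through the at most $2m$ sides of $A$, excluding some stages and collecting a set $P$ of labels.

- A side that is $a_t$ or $b_t$, or has the head $\pi_t$, excludes $t$.
- A non-generic list term excludes the stage of one chosen ground leaf.
- A generic list term $s$ contributes $z(s)$ to $P$.

In addition, exclude each $t$ for which two elements of $P$ differ by $2^{t-1}$. There are at most $|P|$ such stages. To see this, choose one such pair for each of them and regard the pairs as the edges of a multigraph on $P$. A cycle would give a nonempty signed sum of distinct numbers $2^{t-1}$, with $t\le N$, that vanishes modulo $2^N$. This is impossible, since such a sum is an odd multiple of the smallest power in it. The multigraph is therefore a forest.

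Altogether at most $2m<N$ stages are excluded. Choose a remaining stage $t$ and consider $\mathcal M(k,t,P)$. Every $w$ of another stage satisfies condition 1 of Lemma 4.

We check condition 2 for $a_t$ and $b_t$. Neither of them is a side of $A$. A side of sort inst or cell has just one variant at each $w$. A coloured side lies in a singleton sort. A side of sort top has a head $\pi_{t'}$ with $t'\ne t$, which is a constant function. All variants of a non-generic list term have the value $*$, because its chosen leaf does. Generic list terms are stable by Lemma 6. Hence Lemma 4 applies. ∎

The next lemma is needed only when $N\le2$.

**Lemma 8.** *A formula with one atom is not a solution.*

*Proof.* By Lemma 5, such a solution would be equivalent to $s\ne s'$ or to $s=s'$.

Suppose that $s\ne s'$ satisfies (S1). For each $w$ choose some $w'\ne w$. In $\mathcal B(1,w',\max)^+$ the formula $C$ holds at $w$, and so $s(w)\ne s'(w)$ holds. Take the direct product of these $2N$ structures, and interpret $\alpha$ by the tuple whose $w$-th component is $w$. The product satisfies $C$ and all the disequations $s(w)\ne s'(w)$. Thus (S2) fails.

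Now suppose that $s=s'$ is a solution. By Lemma 4 it is well-sorted. If its sort were inst, then (S1), evaluated at $\tilde w$, would force $s$ and $s'$ to be identical. The solution would then be equivalent to $\top$, contrary to Lemma 5.

So (b) applies. Together with (S1) it shows that, in every countermodel, $s'$ is stable wherever $s$ is. By Lemma 4, we obtain a contradiction from any countermodel in which $s$ is stable at each $w$ with $\bar gw\ne\bar hw$.

If $s=\pi_t(s_0)$, it suffices to treat $s_0$. Choose $k$ different from the colour of $s$, if $s$ has one. There are three cases.

- If $s$ is coloured or of sort cell, take $\mathcal B(k,a_1,\max)$, where its sort is a singleton.
- If $s$ is a generic list term, take $\mathcal M(k,1,\{z(s)\})$ and use Lemma 6.
- Otherwise $s$ is a list term with a ground leaf. The value $\gamma$ of this leaf in $\mathcal B(k,a_1,\odot)$ does not depend on $\odot$. Take $\odot=\max$ if $\gamma=1$ and $\odot=\min$ if $\gamma=0$. Then every variant has the value $\gamma$. ∎

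*Proof of Theorem 1.* The construction is effective. Parts 1 and 2 follow from Lemmas 2 and 5, and part 3 from Lemmas 3 and 5. The lower bounds in part 4 are Lemmas 7 and 8. The pruned canonical solution gives the upper bound. ∎

## 5 Computing a Small Cut-Formula

### 5.1 Limits of improvement

**Corollary 1.** *It is $\Sigma^0_1$-complete to decide whether $S^\sim$ is solved by a single equation, and likewise whether $\mu(S^\sim)\le1$. This holds already for equational end-sequents and decompositions of minimal size with one variable and $|W|=2$.*

*Proof.* Conditions (S1) and (S2) are decidable for a given formula, so both problems are in $\Sigma^0_1$. For hardness, use Theorem 1 with $n=3$ and $N=1$. ∎

**Corollary 2.** *Let an algorithm terminate on every $S^\sim$ and return a finite set of solutions. For each $n\ge2$ there is an input with an equational end-sequent, one variable, $|U|=n$ and $|W|=4n$, such that a single equation is a solution but every returned solution has at least $n$ atoms.*

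*Proof.* Use Theorem 1 with $N=2n$. If there were no such input, then $M$ would halt exactly if the algorithm returned a solution with fewer than $n$ atoms. This would decide the halting problem. ∎

On equational inputs with $\mu\ge1$, pruning the canonical solution achieves the approximation ratio $|U|$. By Corollary 2, this is exactly the best ratio, as a function of $|U|$, that an algorithm can guarantee. In particular, no choice of consequence generator improves this guarantee for the solution-finding algorithm of [6], as long as the algorithm terminates.

Two further consequences follow in the same way. Taking $N=n$ shows that no ratio below $|U|/2$ can be guaranteed even if the decomposition is minimal among those with arbitrary quantifier blocks. Also, there is no computable bound on the size of the smallest equation that solves $S^\sim$, when one exists, since such a bound would contradict Corollary 1.

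### 5.2 Decidable cases

These results depend on equality. Without it, new atoms are never needed.

**Proposition 1.** *In logic without equality, $\mu(S^\sim)$ is attained by a formula built from the atoms of $C$, and is therefore computable.*

*Proof.* Let a solution $A$ contain an atom $R$ that does not occur in $C$. Put $A'=A[R\backslash\top]\wedge A[R\backslash\bot]$. Propositionally, $C\models A'$ and $A'\models A$. Hence $A'$ is a solution with fewer distinct atoms. Up to equivalence, there are only finitely many formulas over each set of atoms of $C$. ∎

Equality in the end-sequent alone does not cause undecidability either. We use the theorem of Dauchet and Tison [1]: given a finite signature and finitely many finite ground rewrite systems $R$, the first-order theory of the ground terms, with the relations $\to_R$ and $\to_R^*$ and a name for each term, is decidable.

**Theorem 2.** *Given $m$ and an arbitrary $S^\sim$ in logic with equality, it is decidable whether $S^\sim$ has a solution with at most $m$ atoms, none of which is an equation.*

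*Proof.* There are finitely many choices for the predicate symbols of the atoms and for the Boolean function combining them. Fix one. Only the argument terms $y_1,\dots,y_l$ remain unknown. We regard them as ground terms, with $\bar\alpha$ as constants.

Write $C$ as a disjunction of conjunctions $C_i$ of literals. Let $\approx_i$ be the congruence generated by the equations in $C_i$, and let $L$ be a conjunction of literals without equality. Then $C_i\wedge L$ is unsatisfiable exactly if one of the following holds:

- a disequation of $C_i$ has $\approx_i$-equivalent sides;
- $C_i\wedge L$ contains literals $R(\bar s)$ and $\neg R(\bar s')$ with $\bar s\approx_i\bar s'$ componentwise.

Indeed, if neither holds, the term algebra modulo $\approx_i$ expands to a model.

Now expand (S1) and (S2) over all truth assignments to the atoms of $A$ and of its instances. Both become Boolean combinations of statements $s\approx_i s'$, where $s$ and $s'$ are terms of $C$, unknowns $y_j$, or instances $y_j[\bar\alpha\backslash\bar w]$.

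Each $\approx_i$ is the relation $\to^*$ of a finite symmetric ground rewrite system. The term $y_j[\bar\alpha\backslash\bar w]$ is the normal form of $y_j$ under the ground rules that rewrite each component of $\bar\alpha$ to the corresponding component of $\bar w$. The existence of $y_1,\dots,y_l$ is therefore a sentence of the decidable theory above. ∎

## 6 Conclusion

We have shown that, in logic with equality, the least number of atoms of a universal lemma with prescribed instances is not computable. For equational end-sequents, the pruned canonical solution already has the best approximation ratio that a terminating algorithm can guarantee. Finding a lemma with a bounded number of atoms becomes decidable if equations are banned from the lemma itself.

Two questions remain open. Our construction uses function symbols of arity greater than one, and we do not know whether $\mu$ is computable when all function symbols are at most unary, as in Example 1. Furthermore, two instances of the lemma suffice for undecidability, but our unbounded gap uses a growing number of them. It would be interesting to know whether $\mu$ can be approximated within a constant factor when $|W|$ is fixed.
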